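# Readout collapse and an inverted phase transition in long-term multi-head continual learning of linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-dedicated readouts are meant to keep the tasks of a continual learner apart. We ask whether the readouts themselves stay apart when tasks keep arriving. We study the multi-head model of Shan, Li and Sompolinsky with one linear hidden layer, in the limit where each task is fitted by the smallest possible change of the shared weights. The width $N$, the number of examples per task $P$ and the input dimension $N_0$ satisfy $N<P<N_0$. For nondegenerate random tasks, we prove that the readout directions converge to a single direction and that the shared layer loses exactly that dimension. For unrelated isotropic Gaussian tasks, with $\alpha=P/N$ and $\gamma=P/N_0$ fixed and $N\to\infty$, this collapse takes $O(1)$ tasks if $\alpha\gamma^2>1$ and $\Theta(N)$ tasks if $\alpha\gamma^2<1$. After the collapse, a task is destroyed by the next one. Fast collapse nevertheless protects the first task. Its error after infinitely many further tasks is $O(1/N)$ when $\alpha\gamma^2>1$, and is bounded away from zero when $\alpha\gamma^2<1$. The two-task phase diagram is thus inverted: above load one, it is the higher load that gives vanishing forgetting.

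## 1 Introduction

A standard defense against forgetting in continual learning (CL) is to give each task its own readout, freeze that readout once it is trained, and penalize changes of the shared weights. A new task can then harm an old one only by moving the shared weights along the old readout. The defense therefore relies on different tasks choosing different readout directions.

Shan, Li and Sompolinsky [1] developed a statistical-mechanics theory of this scheme. For two tasks and an infinitely strong penalty, they found three regimes in the load $\alpha$. Below $\alpha=1$ the shared weights do not move. Between $1$ and a critical load $\alpha_c$ the second task is overfitted, but the first is retained perfectly. Above $\alpha_c$ the first task is partly forgotten. For unrelated tasks $\alpha_c=\infty$, so there is no forgetting at any load. Their analysis of long-term forgetting concerns single-head networks, and their multi-head equations are closed only up to three tasks.

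Nothing in this learning rule tells a new readout to avoid the old ones. *Do task-dedicated readouts stay dedicated in an unending sequence of tasks?*

We answer this question for linear networks with one hidden layer, where the kernel approximations of [1] are exact. Learning a task shrinks the shared weights along its readout, and a shrunken direction is cheaper for the next task to use. This feedback eventually draws all readouts into one direction (Theorem 1). For unrelated isotropic tasks, the time this takes undergoes a phase transition (Theorem 2), which decides whether the first task is remembered forever (Theorem 3). The difference in first-task forgetting appears only after a number of tasks proportional to the width, so no theory with a fixed number of tasks can detect it. All proofs are in the Supplementary Information (SI).

## 2 Minimum-Perturbation Framework of Multi-Head CL

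Task $t$ has inputs $X_t\in\mathbb R^{P\times N_0}$ and labels $Y_t\in\mathbb R^P$. After $t$ tasks, the network has shared weights $W_t\in\mathbb R^{N_0\times N}$ and readouts $a_1,\dots,a_t\in\mathbb R^N$. It performs task $s$ with the mapping $f_t^s(x)=N^{-1/2}x^\top W_ta_s$. Forgetting is the normalized training error
$$F_{t,s}=|f_t^s(X_s)-Y_s|^2/|Y_s|^2 .$$

Under the prior, the entries of $W$ and $a$ are independent centered Gaussians with variances $1/N_0$ and $1$. The pair $(W_1,a_1)$ is drawn from the prior conditioned on fitting task 1. For $t\ge2$,
$$(W_t,a_t)=\arg\min\{\|W-W_{t-1}\|_F:\ N^{-1/2}X_tWa=Y_t\}.\tag{1}$$
This is the zero-temperature, infinite-penalty rule described in [1]. We take it as the definition of the model at each finite size. If $P\le N$, the readout alone generically fits each task and $W$ never moves. We therefore assume $2\le N<P<N_0$.

Let $\Pi_t$ project onto the row space of $X_t$. Let $v_t=\sqrt N X_t^+Y_t$ be the rule vector, with $\hat v_t=v_t/|v_t|$. The projection
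$$Q_t=\Pi_t-\hat v_t\hat v_t^\top$$
selects the $P-1$ input directions that occur in the task but are irrelevant to its rule.

We consider two kinds of task sequences.

- **Nondegenerate tasks.** For $t\ge2$, given the past, $(Q_t,\Pi_t)$ has a density with respect to the rotation-invariant law, bounded above and below by fixed positive constants. An example is i.i.d. tasks with centered Gaussian inputs and Gaussian linear teachers, for any nonsingular covariances and any mean teacher.
- **Unrelated tasks.** The $X_t$ have independent standard Gaussian entries. Each $Y_t$, including $Y_1$, is produced by an independent teacher network drawn from the prior. Then $(Q_t,\Pi_t)$ has exactly the rotation-invariant law.

## 3 Collapse of Task-Dedicated Readouts

### 3.1 Learning Is Driven by the Rule-Irrelevant Features

Write $G_t=W_t^\top W_t$.

**Proposition 1.** *Let the tasks be nondegenerate and let $W_1$ have rank $N$. Almost surely, for every $t\ge2$, the smallest eigenvalue $\mu_t$ of $W_{t-1}^\top Q_tW_{t-1}$ is simple. If $u_t$ is its unit eigenvector, the unique solution of (1) is*
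$$W_t=W_{t-1}-Q_tW_{t-1}u_tu_t^\top,\qquad a_t=\frac{|v_t|}{\hat v_t\cdot W_{t-1}u_t}\,u_t .$$
*Moreover,*
$$G_t=G_{t-1}-\mu_tu_tu_t^\top\succ0.\tag{2}$$

Each task thus selects the hidden direction that responds least to its irrelevant features, and removes that response. By (2), the shared layer can only shrink.

### 3.2 Readouts Collapse at Every Network Size

**Theorem 1.** *Let $2\le N<P<N_0$, let the tasks be nondegenerate, and let $W_1$ have rank $N$. Almost surely:*

1. *$W_t$ converges to a matrix $W_\infty$ of rank exactly $N-1$.*
2. *The readout direction $u_t$ converges, up to sign, to the unit vector $u_\infty$ spanning $\ker W_\infty$.*
3. *The ratio $|a_t|/|v_t|$ diverges exponentially.*

*For unrelated tasks, with $\psi$ the digamma function,*
$$\lim_{t\to\infty}\frac1t\log|a_t|^2=\psi\!\left(\frac{N_0-N+1}2\right)-\psi\!\left(\frac{N_0-P+1}2\right).$$

The wear on the shared layer is not spread evenly. One direction absorbs all late tasks, and the other $N-1$ keep a nonzero gain forever.

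## 4 Long-Term Forgetting in the Thermodynamic Limit

### 4.1 Order Parameters

In this section the tasks are unrelated, and $N\to\infty$ with $P/N\to\alpha>1$ and $P/N_0\to\gamma\in(0,1)$. The order parameters of [1] then converge to $\gamma_{\rm feature}=\gamma$ and $\gamma_{\rm sim}=0$.

Fix $\varepsilon\in(0,1/2)$. The *collapse time* $T_c$ is the last $t\ge2$ with $(u_t\cdot u_\infty)^2<1-\varepsilon$, or $1$ if there is none. Progress toward collapse is measured by
$$n_t=\frac{(\operatorname{tr}G_t^{-1})^2}{\operatorname{tr}G_t^{-2}}\in[1,N],$$
the effective number of cheap directions available to the next readout.

Positive constants $c,C$ may depend on $\alpha,\gamma,\varepsilon$. We write "w.h.p." for "with probability tending to one" and $O_{\mathbb P}$ for boundedness in probability.

### 4.2 A Phase Transition in the Collapse Time

**Theorem 2.** *For unrelated tasks in the above limit, the following hold w.h.p.*

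1. *For all $\alpha>1$ and $\gamma\in(0,1)$, we have $T_c\le CN$.*
2. *If $\alpha\gamma^2>1$, then $T_c\le C$.*
3. *If $\alpha\gamma^2<1$, then $T_c\ge cN$. In fact $(u_s\cdot u_t)^2\le CN^{-1/3}$ for all $2\le s<t\le cN$.*

The first bound holds because each task lowers $n_t$ by at least a constant until $n_t$ is close to $1$. The threshold reflects the dent that one task leaves in the spectrum of $G_t$. Above it, the next task finds the dent and deepens it. Below it, a single dent is invisible, and the readouts stay nearly orthogonal until order $N$ dents have accumulated.

### 4.3 Fast Collapse Protects the First Task

By Theorem 1, the limit $F_{\infty,1}=\lim_tF_{t,1}$ exists at every size.

**Theorem 3.** *For unrelated tasks in the above limit:*

1. *For deterministic $t=t(N)$, we have $F_{t,1}=O_{\mathbb P}(t/N)$.*
2. *If $\alpha\gamma^2>1$, then $\sup_{t\le\infty}F_{t,1}=O_{\mathbb P}(1/N)$.*
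3. *If $\alpha\gamma^2<1$, then $F_{\infty,1}\ge c$ w.h.p.*
4. *If $t=t(N)$ is deterministic and $t>T_c$ w.h.p., then $1/F_{t+1,t}=O_{\mathbb P}(1/N)$.*

A network that outputs zero has error $1$. By part 4, a task learned after the collapse has error at least of order $N$ after one more task. The first task escapes in the fast regime because all later learning is diverted into a direction nearly orthogonal to $a_1$.

| Load | Regime | Collapse time | $F_{\infty,1}$ |
|---|---|---|---|
| $\alpha<1$ | fixed representations | $W$ never moves | $0$ |
| $1<\alpha<\gamma^{-2}$ | slow collapse | $\Theta(N)$ | at least $c$ |
| $\alpha>\gamma^{-2}$ | fast collapse | $O(1)$ | $O_{\mathbb P}(1/N)$ |

## 5 Discussion

**Related Works.** The closest work is [1], which supplies the model and the two-task boundary $\alpha_c=\gamma_{\rm sim}^{-2}$. Other statistical-mechanics treatments with task-specific readouts also concern a fixed number of tasks [2, 3]. Unbounded sequences have been analyzed as iterated projections, for linear regression [4] and for homogeneous networks [5], with a shared output and jointly realizable tasks. In a solvable model of [6], multi-head forgetting is proportional to the overlap of the readouts. Loss of rank during CL has been observed empirically [7, 8]. We know of no earlier proof that distinct readouts merge, or of a transition in multi-head forgetting after infinitely many tasks.

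Several of our tools are borrowed. The one-step solution in Proposition 1 is an instance of total (data) least squares [9, 10]. The visibility of a single dent is a Baik–Ben Arous–Péché transition [11, 12], and its threshold has the same form as that of [1]. The slow regime uses the barrier method of [13], with random shifts as in [14].

**Task Relations and Architecture.** With two tasks, widening the network reduces forgetting [1]. In our setting, widening it from $N<\gamma^2P$ to $\gamma^2P<N<P$ creates permanent forgetting of the first task. Lowering the feature overlap through $\alpha^{-1/2}$ has the same effect. The boundary is set by $\gamma_{\rm feature}$, while the two-task parameter $\gamma_{\rm sim}$ is zero on both sides of it.

**Extensions and Limitations.** We treat one linear hidden layer, and Theorems 2 and 3 need isotropic unrelated tasks. The penalty is infinite before $N$ or $t$ grows, whereas the replica calculation of [1] takes $N\to\infty$ first. We make no claim about ReLU networks or about finite penalties, where the prior on the readouts should limit their growth. In the slow regime we do not show that $T_c/N$ or $F_{\infty,1}$ converges. On the line $\alpha\gamma^2=1$ we prove no bound on $T_c$ beyond $T_c\le CN$.

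---

# Supplementary Information

## S1 Notation and Cited Results

For a single step we drop the time index, writing $W,G$ before the step and $W',G'$ after it. The eigenvalues of $G$ are $\ell_1\le\dots\le\ell_N$, with eigenvectors $e_i$, and coordinates refer to this basis. We write $\ell_i(t)$ for the eigenvalues of $G_t$, and $\Gamma=\ell_2/\ell_1$. We use four standard results.

**(R1)** [15] For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$.

**(R2)** [16] A function on $SO(n)$ that is $L$-Lipschitz in the Frobenius norm deviates from its Haar mean by more than $s$ with probability at most $2e^{-cns^2/L^2}$.

**(R3)** [17, 12] Take the sample covariance of $n$ centered Gaussian vectors in $\mathbb R^N$ with covariance $\operatorname{diag}(\sigma^2,1,\dots,1)$, where $N/n\to y<1$. Its spectral law tends to the Marchenko–Pastur (MP) law. If $\sigma=1$, its extreme eigenvalues tend to $(1\pm\sqrt y)^2$. If $\sigma^2<1-\sqrt y$, its smallest eigenvalue tends to $\sigma^2-y\sigma^2/(1-\sigma^2)$.

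**(R4)** [18] Let $\Sigma$ be a closed subset of the unit sphere with Gaussian width $\omega<m/\sqrt{m+1}$. A uniformly random subspace of codimension $m$ meets $\Sigma$ with probability at most $3.5\exp(-(m/\sqrt{m+1}-\omega)^2/18)$.

## S2 Finite-Size Theory

We first check the Gaussian example of Section 2. The range of $Q_t$ is the part of the row space of $X_t$ orthogonal to the teacher. For isotropic inputs, the direction of the teacher has a density bounded above and below, hence so does $(Q_t,\Pi_t)$. An invertible linear map of the inputs acts as a diffeomorphism on the compact manifold of nested pairs of subspaces, and so preserves this property.

### S2.1 Proof of Proposition 1

The constraint in (1) reads $\Pi W'a=v$. Write $a=u/s$ with $|u|=1$ and $s\ne0$. The closest feasible matrix is $W'=W-(\Pi Wu-sv)u^\top$, at squared distance
$$|QWu|^2+(\hat v\cdot Wu-s|v|)^2 .$$
This is minimized by a bottom eigenvector $u$ of $M=W^\top QW$ and by $s=\hat v\cdot Wu/|v|$, provided $s\neq0$.

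For almost-sure statements we may assume the rotation-invariant law. Since $N\le\operatorname{rank}Q<N_0$, we have $0<\mu\le|QWe_1|^2<\ell_1$. Hence $|(I-Q)Wu|^2=u^\top Gu-\mu>0$. Given $Q$, the line through $\hat v$ is uniform in $\ker Q$, so $s\ne0$. Using $Mu=\mu u$ we get $G'=G-\mu uu^\top$, which is positive definite because $\mu<\ell_1$.

It remains to prove simplicity. The set of $Q$ for which $\mu\in(0,\ell_1)$ has multiplicity exactly $k$ is semialgebraic. If it has positive measure, it contains an open set. There, every first variation of $M$, compressed to the eigenspace, is a multiple of the identity. Take the tangent direction $\dot Q=pq^\top+qp^\top$ with $q=QWu$ and $p=(I-Q)Wu$. Then $u^\top\dot Mu=2|p|^2|q|^2>0$. An eigenvector $u'\perp u$ has $q\cdot Wu'=0$, so $u'^\top\dot Mu'=0$. Thus $k=1$. ∎

### S2.2 The Reduced Dynamics

Define
$$O=WG^{-1/2},\qquad J=O^\top QO,\qquad w=\sqrt\mu\,G^{-1/2}u .$$
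Then $M=G^{1/2}JG^{1/2}$. The unit vector $\phi=J^{1/2}G^{1/2}u/\sqrt\mu$ is the bottom eigenvector of $J^{1/2}GJ^{1/2}$, and $w=J^{1/2}\phi$. Consequently
$$\lambda_{\min}(J)\,u^\top Gu\le\mu=w^\top Gw\le J_{11}\ell_1,\qquad \lambda_{\min}(J)\le|w|^2\le J_{11}.\tag{S1}$$
Equation (2) becomes
$$G'=G^{1/2}(I-ww^\top)G^{1/2},\qquad G'^{-1}=G^{-1}+zz^\top,\qquad z=\frac{G^{-1/2}w}{\sqrt{1-|w|^2}}.\tag{S2}$$
The Courant–Fischer theorem gives
$$\ell_1'\le\ell_1-\mu(u\cdot e_1)^2=\ell_1(1-w_1^2),\qquad \ell_2'\ge\max\{\ell_1,\ \ell_2-\mu(1-(u\cdot e_1)^2)\}.\tag{S3}$$

For unrelated tasks, the $J_t$ are i.i.d. and their law is invariant under orthogonal conjugation. The number $1/(J^{-1})_{11}$ is the squared distance from $QOe_1$ to the span of the other $QOe_i$. This is the squared projection of $Oe_1$ on a uniform $(P-N)$-dimensional subspace of $\{Oe_2,\dots,Oe_N\}^\perp$. Hence
$$1/(J^{-1})_{11}\sim\operatorname{Beta}\left(\tfrac{P-N}2,\tfrac{N_0-P+1}2\right).\tag{S4}$$
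In particular, $\log\operatorname{tr}J^{-1}$ is integrable. By Borel–Cantelli, $\|J_t^{-1}\|=e^{o(t)}$ almost surely. The upper density bound extends this conclusion to nondegenerate tasks.

### S2.3 Proof of Theorem 1

*The gap opens.* By (S3), every step has $\Gamma'\ge\Gamma-1$. Call a step favorable if $\|J-J_*\|\le0.01$, where $J_*=I-\frac12e_1e_1^\top$. Since $N\le\operatorname{rank}Q<N_0$, some $Q$ gives $J=J_*$. Each step is therefore favorable with conditional probability at least a fixed $p>0$.

In a favorable step $J\succeq0.98J_*$, so
$$0.98\,\ell_1\left(1-\tfrac12(u\cdot e_1)^2\right)\le\mu\le0.51\,\ell_1 .$$
Thus $(u\cdot e_1)^2\ge0.94$ and $\mu\ge0.49\,\ell_1$. By (S3), $\Gamma'\ge\frac32\Gamma$.

While $\Gamma\ge\Gamma_0\ge2$, the increment of $\log\Gamma$ is always at least $-2/\Gamma_0$. It is at least $\log\frac32$ with conditional probability at least $p$. Choose $\Gamma_0$ so that these bounds give a positive drift. By Azuma's inequality, there is a $\Gamma_1$ starting from which, with probability at least $\frac12$, $\Gamma$ stays above $\Gamma_0$ and grows exponentially. A fixed number of consecutive favorable steps reaches $\Gamma_1$ from any state. By Lévy's zero–one law, $\Gamma$ grows exponentially almost surely.

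*Convergence.* Since $\ell_2'\ge\ell_2(1-1/\Gamma)$, the eigenvalue $\ell_2(t)$ has a positive limit, and $\ell_1(t)$ decays exponentially. As $\|W_t-W_{t-1}\|_F^2=\mu_t\le\ell_1(t-1)$, part 1 follows. By (S1), $|W_{t-1}u_t|^2\le\mu_t\|J_t^{-1}\|$ also decays exponentially. This gives parts 2 and 3.

*The rate.* The matrix $G^{-1/2}J^{-1}G^{-1/2}$ has top eigenvalue $1/\mu$, and $\|\sqrt{\ell_1}G^{-1/2}-e_1e_1^\top\|\le\Gamma^{-1/2}$. Together with (S1), this gives
$$|\ell_1/\mu-(J^{-1})_{11}|\le2\|J^{-1}\|\Gamma^{-1/2},\qquad 1-(u\cdot e_1)^2\le\|J^{-1}\|/\Gamma .$$
So $|w|^2=\mu\,u^\top G^{-1}u$ differs from $1/(J^{-1})_{11}$ by an amount exponentially small in $t$.

By (S2), $\det G'/\det G=1-|w|^2$. The variables $1-1/(J_t^{-1})_{11}$ are i.i.d. with integrable logarithm, so they are $e^{o(t)}$ and the error above is negligible. By (S4) and the law of large numbers, $-t^{-1}\log\det G_t$ tends to the stated digamma difference. The other eigenvalues have positive limits, so $-t^{-1}\log\ell_1(t)$ has the same limit.

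Finally, $|a|^2=|v|^2/(|(I-Q)Wu|^2\cos^2\vartheta)$, where $\vartheta$ is the angle between $(I-Q)Wu$ and a uniform direction in $\ker Q$. Also
$$\ell_1(1-J_{11})\le|(I-Q)Wu|^2\le\ell_1\|J^{-1}\|.$$
Each factor other than $\ell_1$ has a fixed law with integrable logarithm, and so is $e^{o(t)}$. ∎

## S3 Theory in the Thermodynamic Limit

From now on the tasks are unrelated.

### S3.1 Summary of the Main Estimates

**Proposition A.** *There is a constant $\Gamma_*$ with the following property. If $\Gamma\ge\Gamma_*$ at a stopping time $t_0$, then w.h.p. $T_c\le t_0$ and $\sum_{t>t_0}\sqrt{\mu_t}\le C\sqrt{\ell_1(t_0)}$.*

**Proposition B.** *W.h.p., $\Gamma$ reaches $\Gamma_*$ within $CN$ steps.*

**Proposition C.** *If $\alpha\gamma^2>1$, then w.h.p. $\Gamma$ reaches $\Gamma_*$ within $C$ steps.*

**Proposition D.** *If $\alpha\gamma^2<1$, there is a $\tau>0$ such that w.h.p. $\mu_t\ge c$ and $(u_s\cdot u_t)^2\le CN^{-1/3}$ for all $2\le s<t\le\tau N$.*

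Any $s,t>T_c$ satisfy $|u_s\cdot u_t|\ge1-2\varepsilon$. These four propositions therefore imply Theorem 2.

### S3.2 Detailed Derivations

#### S3.2.1 Concentration and Concavity

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cN^{1/3}}$, uniformly in the state before the step. We may intersect $O(N)$ such events.

The matrix $J$ has the law of $(Z^\top Z)^{-1/2}Z_1^\top Z_1(Z^\top Z)^{-1/2}$, where $Z$ is $N_0\times N$ standard Gaussian and $Z_1$ consists of $P-1$ of its rows. By (R1) and (R2), there is a constant $j_0>0$ such that w.o.p.
$$\lambda_{\min}(J)\ge j_0,\qquad J_{11}\le(1+\gamma)/2.\tag{S5}$$

Put $\mu(G;J)=\lambda_{\min}(J^{1/2}GJ^{1/2})$ and $\bar\mu(G)=\mathbb E\,\mu(G;J)$. The function $\bar\mu$ is concave, increasing, orthogonally invariant and $1$-Lipschitz in operator norm. Since $\mu$ is almost surely simple, $\bar\mu$ has gradient $\mathbb E\,ww^\top$.

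**Lemma 1.** *For deterministic $G\succ0$ and symmetric $A$ with $G+A\succ0$, w.o.p. $|\mu-\bar\mu(G)|\le\ell_1N^{-1/3}$ and*
$$w^\top Aw\ge\bar\mu(G+A)-\bar\mu(G)-\big(\ell_1(G)+\ell_1(G+A)\big)N^{-1/3}.\tag{S6}$$

*Proof.* Form $\tilde J$ by raising to $j_0$ those eigenvalues of $J$ that lie below it. This map is $1$-Lipschitz in the Frobenius norm. We have $\tilde J_2\preceq(1+\|\tilde J_2-\tilde J_1\|/j_0)\tilde J_1$ and $\mu(G;\tilde J)\le\ell_1$. So $\mu(G;\tilde J)$ is a $(2\ell_1/j_0)$-Lipschitz function of the rotation defining $Q$. Both it and $\mu$ lie in $[0,\ell_1]$, and they agree w.o.p. Now (R2) gives the first claim.

Testing with $\phi$ gives $\mu(G+A;J)\le\mu(G;J)+w^\top Aw$. Applying the first claim to $G$ and to $G+A$ gives (S6). ∎

#### S3.2.2 A Large Gap Is Permanent: Proof of Proposition A

Let $\theta=\sqrt{1-j_0/2}$. Call a step good if $\lambda_{\min}(J)\ge j_0$, and let $p_N$ be the probability that a step is not good. W.h.p., for every $k\ge1$:

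- at least $k/2$ of the first $k$ steps after $t_0$ are good;
- $\|J_{t_0+k}^{-1}\|\le\theta^{-k}/j_0$.

Indeed, (S4) gives $\mathbb E\operatorname{tr}J^{-1}\le CN$. The failure probability is thus at most $\sum_k\big(2^kp_N^{k/2}+\min(p_N,CN\theta^k)\big)=o(1)$.

In a good step with $\Gamma\ge2/j_0$, (S1) gives $1-(u\cdot e_1)^2\le u^\top Gu/\ell_2\le\frac12$ and $\mu\ge j_0\ell_1$. So $\ell_1'\le\theta^2\ell_1$ by (S3). Take $\Gamma_*\ge2/j_0+1/(1-\theta)$. Induction on $k$ gives
$$\ell_1(t_0+k)\le\theta^k\ell_1(t_0),\qquad\|G_{t_0+k}-G_{t_0}\|\le\frac{\ell_1(t_0)}{1-\theta},\qquad\Gamma(t_0+k)\ge\frac2{j_0}.$$
Since $\mu_t\le\ell_1(t-1)$, the bound on $\sum\sqrt{\mu_t}$ follows.

Let $e$ be the bottom eigenvector of $G_{t_0}$. For $t>t_0$,
$$\ell_2(t_0)\big(1-(u_t\cdot e)^2\big)\le u_t^\top G_{t_0}u_t\le\mu_t\|J_t^{-1}\|+C\ell_1(t_0)\le C\ell_1(t_0).$$
So all these $u_t$, and their limit $u_\infty$, lie within angle $C\Gamma_*^{-1/2}$ of $\pm e$. For large $\Gamma_*$ this gives $T_c\le t_0$. ∎

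#### S3.2.3 Cheap Directions Are Used Up: Proof of Proposition B

Rescale so that $\ell_1=1$. Put $H=G^{-1}$ and $m_k=\operatorname{tr}H^k$. Then $n=m_1^2/m_2\ge m_1$. Consider
$$A=\tfrac14\big(H^2-(m_2/m_1)H\big).$$
This matrix has trace zero. Its diagonal entries are nonnegative for small $\ell_i$ and nonpositive for the remaining ones. The map $\ell\mapsto\ell+\frac14(\ell^{-2}-(m_2/m_1)\ell^{-1})$ is increasing on $[1,\infty)$. Hence the spectrum of $G+A$ is majorized by that of $G$.

Concavity and invariance now give $\bar\mu(G+A)\ge\bar\mu(G)$. By (S6), $w^\top Aw\ge-CN^{-1/3}$ w.o.p.

Let $q=|z|^2$, with $z$ as in (S2). By Cauchy–Schwarz, $w^\top Hw\ge|w|^4/w^\top Gw$. Using (S1) and (S5), we obtain w.o.p.
$$j_0^2\le q\le C,\qquad z^\top Hz\ge(m_2/m_1)\,q-CN^{-1/3}.$$
Now $m_1'=m_1+q$, and
$$m_2'=m_2+2z^\top Hz+q^2\ge m_2(1+q/m_1)^2+q^2(1-1/n)-CN^{-1/3}.$$
Dividing by $m_1'^2$ gives
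$$\frac1{n'}\ge\frac1n+\frac{q^2(1-1/n)-CN^{-1/3}}{(m_1+q)^2}.$$
If $n\ge1+1/\Gamma_*$ and $N$ is large, the last term is at least $c/n^2$. Then $n'\le n-c/(1+c)$.

Since $n_1\le N$, w.h.p. we reach $n<1+1/\Gamma_*$ within $CN$ steps. At that time $1+1/\Gamma\le m_1\le n$, so $\Gamma\ge\Gamma_*$. ∎

#### S3.2.4 The Readout Near the Initial Spectrum

Let $y=\gamma/\alpha$ and $\ell_-=(1-\sqrt y)^2$. Let $\rho$ be the limiting spectral law of $W_1W_1^\top$. It has mass $1-y$ at zero and an MP part with lower edge $\ell_-$. On $(0,\ell_-)$, the function $g(x)=\int(x-\ell)^{-1}\rho(d\ell)$ decreases from $\infty$ to $1/(1-\sqrt y)$. It satisfies the MP equation
$$x=\frac1g+\frac y{1-g}.\tag{S7}$$
Define
$$\zeta(x)=x-\frac{1-\gamma}{g(x)}=\frac\gamma g+\frac y{1-g}.$$
Differentiating in $g$ shows that $\zeta'>0$ on $(0,x_*)$ and $\zeta'<0$ on $(x_*,\ell_-)$, where
$$g(x_*)=g_*=1/(1-\alpha^{-1/2}).$$
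Also $\zeta'(0+)=(\gamma-y)/(1-y)>0$ and $\zeta(x_*)=\gamma(1-\alpha^{-1/2})^2$. For a function $f$, set
$$\mathcal I(f)=\frac{\int_{\ell>0}f(\ell)(\ell-x_*)^{-2}\rho(d\ell)}{\int(\ell-x_*)^{-2}\rho(d\ell)}.$$

Let $q_i$ be the $i/N$ quantile of the MP law. Call $G$ *$\delta$-regular* if $\ell_i\le q_i+\delta$ for all $i$, and $\ell_i\ge q_i-\delta$ for $i>\delta N$. By (R3) and interlacing, for every $\delta$ there is a $\tau>0$ such that w.h.p. all $G_t$ with $t\le\tau N$ are $\delta$-regular.

In Lemmas 2 and 3, $o(1)$ denotes an error that vanishes as $N\to\infty$ and then $\delta\to0$, uniformly over the stated matrices.

**Lemma 2.** *Let $G$ be $\delta$-regular with $\ell_1\ge c$.*

1. *$\bar\mu(G)=\zeta(\min(\ell_1,x_*))+o(1)$.*
2. *If $\ell_1\ge x_*+c$ and $f$ is a fixed continuous function, then w.o.p. $w^\top f(G)w=\mathcal I(f)+o(1)$.*
3. *If $\ell_1\le x_*-c$, $\ell_2\ge\ell_1+c$ and $k$ is fixed, then w.o.p. $w_1^2\ge\zeta'(\ell_1)-o(1)$ and $w_2^2+\dots+w_k^2=o(1)$.*

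*Proof.* By (S6), all three claims reduce to estimates on the deterministic function $\bar\mu$. It suffices to prove these along sequences with $\delta\to0$ and $\ell_1\to\ell$.

*A dual description of $\mu$.* Let $S=WW^\top$. Write $\ker Q=\operatorname{ran}B$, where $B$ is standard Gaussian of size $N_0\times(N_0-P+1)$. For $0<\nu<\ell_1$,
$$M-\nu=(G-\nu)-W^\top B(B^\top B)^{-1}B^\top W.$$
Take Schur complements and use $W(G-\nu)^{-1}W^\top-I=\nu(S-\nu)^{-1}$. This gives
$$M-\nu\succeq0\iff K(\nu):=B^\top(S-\nu)^{-1}B\preceq0,\tag{S8}$$
and the two kernels have equal dimension.

*Lower bound on $\mu$.* Let $0<\nu<x<\ell_1$, and put $g_G(x)=N_0^{-1}\operatorname{tr}(x-S)^{-1}$. If $\mu\le\nu$, then by (S8) $\ker Q$ meets
$$\Sigma=\{\eta:\ |\eta|=1,\ \eta^\top(S-\nu)^{-1}\eta\ge0\}.$$
The matrix $L=I-(x-\nu)(S-\nu)^{-1}$ is positive definite, and $\eta^\top L\eta\le1$ on $\Sigma$. The squared Gaussian width of $\Sigma$ is therefore at most
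$$\operatorname{tr}L^{-1}=N_0\big(1-(x-\nu)g_G(x)\big).$$
The subspace $\ker Q$ has codimension $P-1$. By (R4), any sequence with $\ell_1>x$ and $g_G(x)\to g_\infty>0$ satisfies
$$\liminf\bar\mu(G)\ge x-(1-\gamma)/g_\infty.\tag{S9}$$
Letting $x\uparrow\min(\ell,x_*)$ gives the lower bound in part 1.

*Upper bound on $\mu$.* Take a prior sample of $W$ and multiply its first column by $\sigma$, obtaining $\tilde W$ with Gram matrix $\tilde G$. Choose $\sigma=1$ if $\ell\ge x_*$, and $\sigma^2=1/g(\ell)<1-\alpha^{-1/2}$ otherwise. By (R3), (S7) and interlacing, w.h.p. $\ell_i(G)\le\ell_i(\tilde G)+o(1)$ for all $i$. Hence $\bar\mu(G)\le\bar\mu(\tilde G)+o(1)$.

The matrix $\tilde W^\top Q\tilde W$ is $(P-1)/N_0$ times a sample covariance with aspect ratio tending to $1/\alpha$. By (R3), its smallest eigenvalue tends to $\zeta(\min(\ell,x_*))$. By Lemma 1, so does $\bar\mu(\tilde G)$. This proves part 1.

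*Part 2.* Apply (S9) to $G+sf(G)$ at $x=x_*$, for small $|s|$. The identity $\zeta'(x_*)=0$ says that $(1-\gamma)/g_*^2=1/\int(\ell-x_*)^{-2}d\rho$. Expanding in $s$ therefore gives
$$\liminf\bar\mu(G+sf(G))\ge\zeta(x_*)+s\,\mathcal I(f)-O(s^2).$$
Use (S6) and part 1 for both signs of $s$, and let $s\to0$.

*Part 3.* Use (S6) and part 1, first with $A=se_1e_1^\top$ and then with $A=-s\sum_{i=2}^ke_ie_i^\top$, for small $s>0$. Both perturbations keep the matrix $o(1)$-regular. The first changes $\bar\mu$ by $\zeta(\ell+s)-\zeta(\ell)+o(1)$, and the second by $o(1)$. ∎

#### S3.2.5 The Phase Boundary and Proof of Proposition C

For $b<\ell_1$, (S2) shows that
$$G'\succ b\iff w^\top G(G-b)^{-1}w<1.\tag{S10}$$
Accordingly, let $\kappa(b)=\mathcal I\big(\ell\mapsto\ell/(\ell-b)\big)$, which is continuous on $(0,\ell_-)$. Writing $x(g)$ for the function (S7),
$$\kappa(x_*)=1+\frac{x_*g''(x_*)}{2g'(x_*)}=1-\frac{x_*\,x''(g_*)}{2x'(g_*)^2}.$$
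Direct calculation gives $x'(g_*)=-(1-\gamma)/g_*^2$, $x''(g_*)=2(1-\gamma\sqrt\alpha)/g_*^3$ and $x_*g_*=1-\gamma/\sqrt\alpha$. Thus
$$\kappa(x_*)=1-\frac{(1-\gamma/\sqrt\alpha)(1-\gamma\sqrt\alpha)}{(1-\gamma)^2}.\tag{S11}$$
So $\kappa(x_*)-1$ has the sign of $\alpha\gamma^2-1$.

Suppose $\alpha\gamma^2>1$, and choose $b<x_*$ with $\kappa(b)>1$. By Lemma 2(2) and (S10), w.h.p. $\ell_1(2)\le b$. By (S3), $\ell_2(2)\ge\ell_1(1)$, which tends to $\ell_-$.

Put $c_1=\frac12\inf_{(0,b]}\zeta'>0$. We claim that for each fixed $t\ge2$, w.h.p.,
$$\ell_1(t+1)\le(1-c_1)\ell_1(t),\qquad 1/\ell_2(t+1)\le1/\ell_2(t)+C,\tag{S12}$$
with $C$ independent of $t$.

We argue by induction. By (S1), (S2) and (S5), $\ell_1'\ge\frac{1-\gamma}2\ell_1$, so $\ell_1(t)$ is bounded away from zero for fixed $t$. The gap $\ell_2(t)-\ell_1(t)$ is also bounded away from zero. For $t=2$ this was just shown, and for $t\ge3$ it follows from $\ell_2(t)\ge\ell_1(t-1)$ and the induction hypothesis.

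Lemma 2(3) therefore applies, and with (S3) it gives the first inequality. Restricting $G'^{-1}$ in (S2) to $e_1^\perp$ gives
$$1/\ell_2'\le1/\ell_2+C\sum_{i\ge2}w_i^2/\ell_i .$$
The terms with $i\le t$ vanish as $N\to\infty$, by Lemma 2(3). For $i>t$, interlacing gives $\ell_i(t)\ge\ell_1(1)\ge\ell_-/2$. This proves (S12).

It follows that $\Gamma(t)\ge c(1-c_1)^{-t}/t$ w.h.p. for each fixed $t$. The right side exceeds $\Gamma_*$ for a large fixed $t$. ∎

#### S3.2.6 Shallow Dents Are Invisible

To follow order $N$ steps, we need the overlap with each low eigenvector to be $O(1/N)$ on average, which is much finer than Lemma 2. We obtain this from an exact identity.

**Lemma 3.** *Fix $x_0\in(x_*,\ell_-)$. There are $\delta,C>0$ such that, for large $N$, every $\delta$-regular $G$ with $\ell_1\ge x_0$ satisfies $\mathbb E\,ww^\top\preceq(C/N)I$. Moreover, for each deterministic $A\succeq0$, w.o.p.*
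$$w^\top Aw\le\frac CN\operatorname{tr}A+C\|A\|N^{-1/3}.\tag{S13}$$

*Proof. Reduction to an isolated eigenvalue.* By sign symmetry, $\mathbb E\,ww^\top$ is diagonal. Its $i$-th entry is $\partial\bar\mu/\partial\ell_i$. By concavity, this entry can only increase when $\ell_i$ is lowered to a fixed $b\in(x_*,x_0)$. The resulting matrix is $2\delta$-regular. So it suffices to bound $\mathbb E\,w_1^2$ when $\ell_1=b$ and $\ell_2\ge x_0$.

Choose coordinates in $\mathbb R^{N_0}$ whose first $N$ axes are the $Oe_i$. Then $S=\operatorname{diag}(\ell_j)$, with $\ell_j=0$ for $j>N$. Put $d_j=\ell_j-\mu$, and let $B_j$ be the $j$-th row of $B$.

The unit vector $\xi=QWu/\sqrt\mu$ has $\xi_i=w_i$ for $i\le N$. It satisfies $B^\top\xi=0$ and $Q(S-\mu)\xi=0$. Hence $\xi$ is proportional to $\tilde\xi=(S-\mu)^{-1}Bh$, where the unit vector $h$ spans $\ker K(\mu)$. Differentiating $K(\mu)h=0$ and pairing with $h$ gives
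$$d\mu=-2\,\tilde\xi^\top(dB)h/|\tilde\xi|^2 .$$

*An exact identity.* Fix $j\ne1$ and let $E=e_1e_j^\top-e_je_1^\top$ in these coordinates. Let $\Omega$ be the open set, of full measure, on which $B$ has full rank and $\mu\in(0,\ell_1)$ is simple. On $\Omega$, consider the vector field
$$V(B)=(S-\mu(B))EB.$$
The matrices $\exp(s(S-\mu)E)$ preserve the quadratic form $(S-\mu)^{-1}$. Multiplying $B$ by one of them leaves $K(\mu)$ unchanged. By (S8), it also preserves $\mu$, $h$ and membership in $\Omega$. This multiplication is therefore the flow of $V$, and the flow never leaves $\Omega$.

Along the flow, $\tilde\xi_1$ has velocity $d_j\tilde\xi_j$, $\tilde\xi_j$ has velocity $-d_1\tilde\xi_1$, and the other coordinates are fixed. With $\varphi=\xi_1\xi_j$, we find
$$V\cdot\nabla\varphi=d_j\xi_j^2-d_1\xi_1^2-2\varphi^2(d_j-d_1),$$
$$\operatorname{div}V=-d\mu[EB]=2\varphi\,(d_j-d_1),$$
$$\langle V,B\rangle=(\ell_1-\ell_j)\,B_1\cdot B_j .$$
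The first two expressions are bounded. Changing variables along the flow and differentiating at $s=0$ gives
$$\mathbb E[V\cdot\nabla\varphi+\varphi\operatorname{div}V]=\mathbb E[\varphi\langle V,B\rangle],$$
with no boundary term. The $\varphi^2$ terms cancel, leaving
$$\mathbb E[d_j\xi_j^2-d_1\xi_1^2]=(\ell_1-\ell_j)\,\mathbb E[\xi_1\xi_jB_1\cdot B_j].$$
Divide by $\ell_1-\ell_j$, sum over $j\ne1$, and use $\sum_j\xi_jB_j=0$. The result is
$$\mathbb E\Big[\xi_1^2\Big(|B_1|^2-d_1\sum_{j\ne1}\frac1{\ell_1-\ell_j}\Big)\Big]=\mathbb E\sum_{j\ne1}\frac{d_j\xi_j^2}{\ell_j-\ell_1}.\tag{S14}$$

*The bound in expectation.* The right side of (S14) is at most $C$, since $\ell_1$ is isolated and $|\xi|=1$. The inner bracket on the left is always at least $-CN$. By Lemmas 1 and 2(1), w.o.p. it equals
$$N_0\big[1-\gamma-(b-\zeta(x_*))g(b)+o(1)\big]=N_0\big[g(b)(\zeta(x_*)-\zeta(b))+o(1)\big].$$
For small $\delta$ this is at least $cN$. Hence $\mathbb E\,\xi_1^2\le C/N$.

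*The bound (S13).* Assume $\|A\|=1$. For a small constant $s$, the bound just proved applies along the whole segment from $G$ to $G-sA$, after slightly decreasing $x_0$ and $\delta$. Integrating the gradient gives $\bar\mu(G)-\bar\mu(G-sA)\le Cs\operatorname{tr}A/N$. Now apply (S6) to $-sA$. ∎

#### S3.2.7 A Moving Barrier: Proof of Proposition D

By (S11), we can choose $x_*<x_0<x_1<x_2<\ell_-$ with $\kappa(x_1)<1$. Let $f(\ell)=\ell/(\max(\ell,x_2)-x_1)$, so that $\mathcal I(f)=\kappa(x_1)$. Fix $\delta$ so that Lemma 3 applies, and so that Lemma 2(2) gives $w^\top f(G)w\le1-2c_2$ w.o.p. for some $c_2>0$.

We choose $\tau$ last, and no constant below depends on it. For small $\tau$, w.h.p. $\ell_1(1)\ge x_2$, and every $G_t$ with $t\le\tau N$ is $\delta$-regular with at most $\tau N$ eigenvalues below $x_2$.

We construct a decreasing barrier $\beta$, starting at $x_1$, such that
$$G\succ\beta,\qquad\operatorname{tr}R^8\le(x_2-x_1)^{-8}N,\qquad\text{where }R=(G-\beta)^{-1}.\tag{S15}$$
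This holds at $t=1$. Suppose it holds before some step, with $\beta\ge x_0$. Then $\|R\|\le CN^{1/8}$, $\operatorname{tr}R^2\le CN$ and $\operatorname{tr}R^9\ge cN$.

*The step does not cross the barrier.* Let $R_<$ be the part of $R$ belonging to eigenvalues of $G$ below $x_2$. Hölder's inequality gives $\operatorname{tr}R_<\le C\tau^{7/8}N$. By (S13), w.o.p.
$$D:=w^\top GRw\le w^\top f(G)w+Cw^\top R_<w\le1-2c_2+C\tau^{7/8}+CN^{1/8-1/3}.$$
So $D\le1-c_2$ for small $\tau$ and large $N$. By (S10), $G'\succ\beta$, and
$$(G'-\beta)^{-1}=R+rr^\top,\qquad r=RG^{1/2}w/\sqrt{1-D}.$$

*The potential rises by a controlled amount.* By (S13), w.o.p. $|r|^2\le Cw^\top R^2w\le C$. The difference $\operatorname{tr}(R+rr^\top)^8-\operatorname{tr}R^8$ is a sum of $255$ products $\prod_ir^\top R^{k_i}r$ with $\sum_ik_i\le7$. By Hölder's inequality, each product is at most $C(1+r^\top R^7r)$. Therefore
$$\operatorname{tr}(G'-\beta)^{-8}\le\operatorname{tr}R^8+C_3(1+w^\top R^9w)$$
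for a constant $C_3$.

*A small shift restores the potential.* Set $\beta'=\beta-\Delta$, where
$$\Delta=2^6C_3\,\frac{1+w^\top R^9w}{\operatorname{tr}R^9}.$$
By Lemma 3, $\Delta$ has conditional mean at most $C/N$, and w.o.p. $\Delta\le CN^{-1/3}$. In particular $\Delta\|R\|\le1$. By convexity and $G'\preceq G$, the shift lowers the potential by at least
$$8\Delta\operatorname{tr}(G'-\beta')^{-9}\ge8\Delta\operatorname{tr}(G-\beta')^{-9}\ge2^{-6}\Delta\operatorname{tr}R^9 .$$
This cancels the rise, so (S15) holds for $(G',\beta')$.

*The barrier moves slowly.* Stop the construction if $\beta$ falls below $x_0$ or one of the w.o.p. events fails. Set $\Delta=0$ at a failing step and after stopping. Over $\tau N$ steps, the conditional means of the shifts sum to at most $C\tau$, and their conditional variances sum to at most $CN^{-1/3}$. By Chebyshev's inequality, the total shift is w.h.p. at most $2C\tau$, which is less than $x_1-x_0$ for small $\tau$.

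So w.h.p. the construction does not stop, and $\ell_1(t)\ge x_0$ for all $t\le\tau N$. Then (S1) and (S5) give $\mu_t\ge j_0x_0$. For $s<t$, we have $(u_s\cdot u_t)^2=(w\cdot G^{1/2}u_s)^2/\mu_t$, where $G=G_{t-1}$ and $w$ belongs to step $t$. Apply (S13) with $A=G^{1/2}u_su_s^\top G^{1/2}$, and take a union bound over the $O(N^2)$ pairs. ∎

#### S3.2.8 Forgetting: Proof of Theorem 3

The first teacher is drawn from the prior, and $(W_1,a_1)$ is a posterior sample. So $(X_1,W_1,a_1)$ has the same law as $X_1$ together with that teacher. In particular, $X_1$, $W_1$ and $a_1$ are independent, and $W_1$ has the prior law, as used above. The trajectory $(W_t)$ depends only on $W_1,Q_2,Q_3,\dots$, so it is independent of $(X_1,a_1)$. We have
$$F_{t,1}=\frac{|X_1(W_t-W_1)a_1|^2}{|X_1W_1a_1|^2},\qquad|X_1W_1a_1|^2=PN(1+o_{\mathbb P}(1)).$$

*Part 1.* Given the trajectory, the numerator has mean $P\|W_t-W_1\|_F^2$. The matrix $W_t-W_1$ has rank less than $t$. By (2), its operator norm is at most $2\|W_1\|$, which is w.h.p. bounded. The claim follows from Markov's inequality.

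*Part 2.* Write $W_t-W_{t-1}=-\sqrt{\mu_t}\,\xi^{(t)}u_t^\top$, where $\xi^{(t)}=Q_tW_{t-1}u_t/\sqrt{\mu_t}$ is a unit vector. Then
$$\sup_t|X_1(W_t-W_1)a_1|\le\sum_{t\ge2}\sqrt{\mu_t}\,|X_1\xi^{(t)}|\,|u_t\cdot a_1|.$$
The conditional mean of the right side is at most $\sqrt P\sum_t\sqrt{\mu_t}$. By Propositions A and C, this is w.h.p. at most $C\sqrt P$. Markov's inequality again gives the claim.

*Part 3.* By (2) and Proposition D, w.h.p.
$$\|W_1\|_F^2-\|W_\infty\|_F^2=\sum_t\mu_t\ge cN.$$
Since $\|W_1\|_F^2\le2N$ w.h.p., the matrix $U=W_\infty-W_1$ has $\|U\|_F^2\ge cN$ and $\|U\|\le C$. Given $U$, the variable $|Ua_1|^2$ has mean $\|U\|_F^2$ and variance $O(N)$. Also $|X_1Ua_1|^2/|Ua_1|^2$ is $\chi^2_P$. Hence $F_{\infty,1}\ge c$ w.h.p.

*Part 4.* By Proposition 1,
$$F_{t+1,t}=(u_t\cdot u_{t+1})^2\cdot\frac{|X_t\xi^{(t+1)}|^2}{|X_t\hat v_t|^2}\cdot\frac{\mu_{t+1}}{(\hat v_t\cdot W_{t-1}u_t)^2}.$$
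The first factor is at least $(1-2\varepsilon)^2$ when $t>T_c$.

For the second factor, consider the component of $\xi^{(t+1)}$ orthogonal to $\operatorname{ran}W_t$. W.o.p. its squared norm is $1-|w|^2\ge(1-\gamma)/2$. Given the past, its direction is uniform in $(\operatorname{ran}W_t)^\perp$. That space meets $\operatorname{ran}\Pi_t$ in dimension at least $P-N$, so $|\Pi_t\xi^{(t+1)}|\ge c$ w.h.p. By (R1), the nonzero singular values of $X_t$ are within a constant ratio of each other. The second factor is thus at least $c$ w.h.p.

For the third factor, (S1), (S2) and (S5) give, w.o.p.,
$$\mu_{t+1}\ge j_0\ell_1(t)\ge c\,\ell_1(t-1)\ge c\,|W_{t-1}u_t|^2.$$
Given $Q_t$ and the past, $\hat v_t$ is uniform on the unit sphere of $\ker Q_t$, which has dimension $N_0-P+1\ge cN$. Hence $(\hat v_t\cdot W_{t-1}u_t)^2/|W_{t-1}u_t|^2=O_{\mathbb P}(1/N)$. Combining the three factors gives $1/F_{t+1,t}=O_{\mathbb P}(1/N)$. ∎
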